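\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\begin{document}

\title{A short convergence proof of parallel hybrid methods for generalized
equilibrium problems and asymptotically strictly pseudocontractive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hieu's strong convergence theorem for a parallel
hybrid method in Hilbert spaces. The method finds a common solution of finitely many
generalized equilibrium problems and fixed point problems for asymptotically
$\kappa$-strictly pseudocontractive mappings. The algorithm and the hypotheses are
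unchanged. The proof rests on two elementary inequalities, each used first at a solution
and then at the limit of the iterates. We quote only the existence of the resolvent and the
basic property of the metric projection, the two operators that define the algorithm.
An example shows that the strict bound on the step size is necessary.
\end{abstract}

\section{Introduction}\label{intro}
Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.
Given a bifunction $f:C\times C\to\mathbb R$ and an operator $A:C\to H$, the generalized
equilibrium problem (GEP) asks for a point $x\in C$ with
\begin{equation}\label{eq:GEP}
f(x,v)+\langle Ax,v-x\rangle\ge 0,\quad\forall v\in C.
\end{equation}
We write $GEP(f,A)$ for its solution set, and $F(S)$ for the fixed point set of a mapping
$S:C\to C$. Problem \eqref{eq:GEP} covers variational inequalities ($f=0$) and the
equilibrium problems of \cite{BO1994} ($A=0$).

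In 2003, Nakajo and Takahashi \cite{NT2003} obtained strong convergence to a fixed point of
a nonexpansive mapping $S$ by projecting the starting point onto outer approximations of
$F(S)$. In 2008, Takahashi, Takeuchi and Kubota \cite{TTK2008} made these approximations
nested:
\[
\left\{
\begin{array}{l}
x_0\in C_0:=C,\quad z_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
C_{n+1}=\{v\in C_n:\|z_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{array}
\right.
\]
With nested sets one can prove first that $\{x_n\}$ converges strongly, and identify the
limit afterwards. This is the approach of Kimura and Takahashi \cite{KT2009} and of Bauschke,
Chen and Wang \cite{BCW2012}, and we follow it. General convergence principles for such
methods assume a property that identifies the limit, such as fixed-point closedness
\cite{BCW2012} or coherence \cite{C2009}. For a composite iteration, most of the work lies in
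checking such a property.

In 2016, Hieu \cite{H2016} combined nested projections with the rule of Anh and Hieu
\cite{AH2015}, which computes several points in parallel and keeps the one furthest from
$x_n$. His main theorem \cite[Theorem 2]{H2016} states that the resulting method,
Algorithm~\ref{Algor.1} below, converges strongly to a common solution of $N$ GEPs and $M$
fixed point problems for asymptotically strictly pseudocontractive mappings.

In this paper, we prove that theorem in full by a simpler argument. In the notation of
Algorithm~\ref{Algor.1}, with $u$ a solution and $p=\lim x_n$, four parts of the original
proof become unnecessary.
\begin{itemize}
\item[i.] In \cite{H2016}, the relation $\|x_n-\bar y_n\|\to0$ takes two rounds of estimates,
the first of which proves $\|A_{i_n}x_n-A_{i_n}u\|\to0$. Here it is read off from the
estimate which shows that the algorithm is well defined.
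\item[ii.] The limits $\|x_n-S_j^nx_n\|\to0$ and $\|x_n-S_jx_n\|\to0$ are derived there from
a quoted lemma on uniform Lipschitz continuity. We need neither these limits nor that lemma,
because we work with the orbit of the single point $p$.
\item[iii.] The inclusion $p\in GEP(f_i,A_i)$ is proved there by two successive passages to
the limit along the segments $tv+(1-t)p$. This argument is still used in later work on
related methods \cite{GUKM2018,U2026}. We replace it by a second use of the inequality
behind i.
\item[iv.] Closedness and convexity of the solution set are taken there from quoted results.
Here they are a consequence of the proof.
\end{itemize}
The inequalities we use are classical, and their sources are given in Section~\ref{pre}.
Our contribution is the observation that two of them carry the whole proof.

Section~\ref{pre} contains the definitions and the two inequalities. Section~\ref{main}
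proves the main theorem and its companion for strictly pseudocontractive mappings.
Section~\ref{example} computes the iterates in an example.

\section{Preliminaries}\label{pre}
\begin{definition}
Let $0\le\kappa<1$ and $k\ge1$. For a mapping $T:C\to C$, consider the condition
\begin{equation}\label{eq:strict}
\|Tx-Ty\|^2\le k\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.
\end{equation}
We call $S:C\to C$
\begin{itemize}
\item[i.] \emph{$\kappa$-strictly pseudocontractive} if \eqref{eq:strict} holds with $T=S$
and $k=1$;
\item[ii.] \emph{asymptotically $\kappa$-strictly pseudocontractive} with the sequence
$\{k_n\}\subset[1,\infty)$, $k_n\to1$, if \eqref{eq:strict} holds with $T=S^n$ and $k=k_n$ for
every $n\ge1$. (For $S^0=I$ it holds with any $k_0\ge1$.)
\end{itemize}
\end{definition}

\begin{definition}
For $\alpha>0$, we call $A:C\to H$ \emph{$\alpha$-inverse strongly monotone} if
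\[
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.
\]
\end{definition}
Such an operator is $1/\alpha$-Lipschitz continuous, by the Cauchy--Schwarz inequality.

When $x\in H$ has a unique nearest point in a set $K$, we denote that point by $P_Kx$. If
$K$ is nonempty, closed and convex, then $P_Kx$ exists and
$\langle x-P_Kx,v-P_Kx\rangle\le0$ for $v\in K$. Equivalently,
\begin{equation}\label{eq:proj}
\|v-P_Kx\|^2\le\|v-x\|^2-\|P_Kx-x\|^2,\quad\forall v\in K.
\end{equation}

The bifunctions are subject to the usual conditions: for all $x,y,z\in C$,
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\to0^+}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
Under these conditions the resolvent $T_r^f$ is well defined \cite{BO1994,CH2005}: for $r>0$
and $w\in H$ there is exactly one point $y=T_r^fw\in C$ such that
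$f(y,v)+\frac1r\langle v-y,y-w\rangle\ge0$ for all $v\in C$. We quote no other property of
$T_r^f$. Thus, for $x,y\in C$, the equality $y=T_r^f(x-rAx)$ means that
\begin{equation}\label{eq:step}
f(y,v)+\Big\langle Ax-\frac{x-y}{r},\,v-y\Big\rangle\ge0,\quad\forall v\in C.
\end{equation}
In particular, $x=T_r^f(x-rAx)$ if and only if $x\in GEP(f,A)$.

The first inequality compares two resolvent steps; see \cite{TT2008} for a comparison of this
kind. Its consequence \eqref{eq:descent} is a standard estimate for forward--backward steps,
cf.\ \cite{BC2017,ZM1996}.

\begin{lemma}\label{lem.GEP}
Let $f$ satisfy {\rm(A1)--(A4)}, let $A$ be $\alpha$-inverse strongly monotone, and let
$y=T_r^f(x-rAx)$ and $y'=T_s^f(x'-sAx')$, where $x,x'\in C$ and $r,s>0$. Then
\begin{equation}\label{eq:compare}
\langle Ax-Ax',y-y'\rangle\le\Big\langle\frac{x-y}{r}-\frac{x'-y'}{s},\,y-y'\Big\rangle.
\end{equation}
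Consequently, for every $u\in GEP(f,A)$,
\begin{equation}\label{eq:descent}
\|y-u\|^2\le\|x-u\|^2-\Big(1-\frac{r}{2\alpha}\Big)\|x-y\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write \eqref{eq:step} for $y$ with $v=y'$, and for $y'$ with $v=y$. Adding and using (A2)
gives \eqref{eq:compare}. Now take $x'=y'=u$ and put $w=Ax-Au$. Since
$\langle w,x-u\rangle\ge\alpha\|w\|^2$,
\begin{align*}
\|x-u\|^2-\|y-u\|^2-\|x-y\|^2&=2\langle x-y,y-u\rangle\ge2r\langle w,y-u\rangle\\
&\ge2r\big(\alpha\|w\|^2-\|w\|\,\|x-y\|\big)\ge-\frac{r}{2\alpha}\|x-y\|^2,
\end{align*}
where the last step minimizes a quadratic in $\|w\|$.
\end{proof}

The second inequality goes back, for $k=1$, to Browder and Petryshyn \cite{BP1967}.

\begin{lemma}\label{lem.FPP}
If $T$ satisfies \eqref{eq:strict} and $\kappa\le\beta\le1$, then $U=\beta I+(1-\beta)T$
satisfies $\|Ux-Uy\|^2\le k\|x-y\|^2$ for all $x,y\in C$.
\end{lemma}
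\begin{proof}
Put $v=x-y$ and $w=Tx-Ty$. By \eqref{eq:strict}, $\|w\|^2-\beta\|v-w\|^2\le k\|v\|^2$. Hence
\[
\|\beta v+(1-\beta)w\|^2=\beta\|v\|^2+(1-\beta)\big(\|w\|^2-\beta\|v-w\|^2\big)\le k\|v\|^2.
\qedhere
\]
\end{proof}

\section{Main results}\label{main}
We work under the hypotheses of \cite{H2016}. The bifunctions $f_1,\dots,f_N$ satisfy
(A1)--(A4), the operators $A_1,\dots,A_N$ are $\alpha$-inverse strongly monotone, and the
mappings $S_1,\dots,S_M$ are asymptotically $\kappa$-strictly pseudocontractive with the
sequence $\{k_n\}$. The set
\[
F:=\bigcap_{i=1}^NGEP(f_i,A_i)\cap\bigcap_{j=1}^MF(S_j)
\]
is nonempty, and $\|u\|\le\omega$ for some $\omega>0$ and all $u\in F$.

\begin{algorithm}[Hieu \cite{H2016}]\label{Algor.1}
\textbf{Initialization.} Take $x_0\in C_0:=C$ and parameters with
\begin{itemize}
\item[(a)] $0<\alpha_n<1$ and $\limsup_{n\to\infty}\alpha_n<1$;
\item[(b)] $\kappa\le\beta_n\le b<1$;
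\item[(c)] $0<d\le r_n\le e<2\alpha$.
\end{itemize}
For $n=0,1,2,\dots$ perform the following steps, breaking ties arbitrarily.

\smallskip\noindent
\textbf{Step 1.} Compute $y_n^i=T_{r_n}^{f_i}(x_n-r_nA_ix_n)$ for $i=1,\dots,N$.

\noindent
\textbf{Step 2.} Let $\bar y_n$ be one of the $y_n^i$ at the largest distance from $x_n$.

\noindent
\textbf{Step 3.} Compute
$z_n^j=\alpha_nx_n+(1-\alpha_n)\big(\beta_n\bar y_n+(1-\beta_n)S_j^n\bar y_n\big)$ for
$j=1,\dots,M$.

\noindent
\textbf{Step 4.} Let $\bar z_n$ be one of the $z_n^j$ at the largest distance from $x_n$.

\noindent
\textbf{Step 5.} With $\epsilon_n=(k_n-1)(\|x_n\|+\omega)^2$, put
\[
C_{n+1}=\{v\in C_n:\|\bar z_n-v\|^2\le\|x_n-v\|^2+\epsilon_n\},\qquad x_{n+1}=P_{C_{n+1}}x_0.
\]
\end{algorithm}

By (a) and (c), we have $a:=\sup_n\alpha_n<1$ and $c:=(1-a)\big(1-\frac{e}{2\alpha}\big)>0$.
Put $U_n^j=\beta_nI+(1-\beta_n)S_j^n$, so that
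$z_n^j=\alpha_nx_n+(1-\alpha_n)U_n^j\bar y_n$. Each $U_n^j$ fixes the points of $F$ and is
$\sqrt{k_n}$-Lipschitz continuous by Lemma~\ref{lem.FPP}.

\begin{lemma}\label{lem.defined}
Algorithm~\ref{Algor.1} is well defined, each $C_n$ is a closed convex set containing $F$, and
\begin{equation}\label{eq:key}
\|\bar z_n-u\|^2+c\|x_n-\bar y_n\|^2\le\|x_n-u\|^2+\epsilon_n,\quad\forall u\in F,\ n\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $x_n\in C$ is defined and that $C_n\supset F$ is closed and convex, as is the
case for $n=0$. Let $u\in F$. Using the convexity of $\|\cdot\|^2$ and Lemma~\ref{lem.FPP},
and then \eqref{eq:descent} and $k_n\ge1$, we get
\[
\|\bar z_n-u\|^2\le\alpha_n\|x_n-u\|^2+(1-\alpha_n)k_n\|\bar y_n-u\|^2
\le k_n\|x_n-u\|^2-c\|x_n-\bar y_n\|^2.
\]
Since $(k_n-1)\|x_n-u\|^2\le\epsilon_n$, this proves \eqref{eq:key}, and so
$F\subset C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $v$ once $\|v\|^2$ is
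cancelled. Hence $C_{n+1}$ is nonempty, closed and convex, and $x_{n+1}$ is defined.
\end{proof}

\begin{lemma}\label{lem.limit}
The sequences $\{x_n\}$, $\{\bar y_n\}$, $\{y_n^i\}$ and $\{z_n^j\}$ all converge strongly to
the same point $p\in C$.
\end{lemma}
\begin{proof}
Since $x_n=P_{C_n}x_0$, inequality \eqref{eq:proj} reads
\begin{equation}\label{eq:nested}
\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2,\quad\forall v\in C_n.
\end{equation}
Fix $u\in F$. The choice $v=u$ shows that $\{\|x_n-x_0\|\}$ is bounded. The choice $v=x_m$,
$m\ge n$, shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a
Cauchy sequence. In particular $\epsilon_n\to0$. The limit $p$ of $\{x_n\}$ lies in each of
the nested closed sets $C_{n+1}$, so
\[
\|\bar z_n-p\|^2\le\|x_n-p\|^2+\epsilon_n\to0.
\]
Now $\|\bar z_n-u\|$ and $\|x_n-u\|$ have the same limit, and \eqref{eq:key} gives
$\|x_n-\bar y_n\|\to0$. Finally, $\|y_n^i-x_n\|\le\|\bar y_n-x_n\|\to0$ and
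$\|z_n^j-x_n\|\le\|\bar z_n-x_n\|\to0$ by Steps 2 and 4.
\end{proof}

\begin{lemma}\label{lem.pinF}
The point $p$ belongs to $F$.
\end{lemma}
\begin{proof}
Fix $i$ and let $q=T_{r_0}^{f_i}(p-r_0A_ip)$, the point that Step 1 would produce if the
algorithm were started at $p$. By \eqref{eq:compare},
\[
\langle A_ix_n-A_ip,\,y_n^i-q\rangle\le
\Big\langle\frac{x_n-y_n^i}{r_n}-\frac{p-q}{r_0},\,y_n^i-q\Big\rangle.
\]
Since $A_i$ is continuous and $r_n\ge d$, letting $n\to\infty$ gives $0\le-\|p-q\|^2/r_0$.
Thus $q=p$, that is, $p\in GEP(f_i,A_i)$.

Fix $j$. As $\alpha_n\le a<1$, we have $U_n^j\bar y_n=x_n+(z_n^j-x_n)/(1-\alpha_n)\to p$.
By Lemma~\ref{lem.FPP},
\begin{equation}\label{eq:orbit}
(1-b)\|S_j^np-p\|\le\|U_n^jp-p\|\le\sqrt{k_n}\,\|p-\bar y_n\|+\|U_n^j\bar y_n-p\|\to0.
\end{equation}
The mapping $S_j=(U_1^j-\beta_1I)/(1-\beta_1)$ is continuous, so
$S_jp=\lim_{n\to\infty}S_j^{n+1}p=p$.
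\end{proof}

\begin{theorem}[{\cite[Theorem 2]{H2016}}]\label{theo1}
Let $f_1,\dots,f_N:C\times C\to\mathbb R$ satisfy {\rm(A1)--(A4)}, let
$A_1,\dots,A_N:C\to H$ be $\alpha$-inverse strongly monotone, and let $S_1,\dots,S_M:C\to C$
be asymptotically $\kappa$-strictly pseudocontractive with the sequence
$\{k_n\}\subset[1,\infty)$, $k_n\to1$. If $F$ is nonempty and bounded, then the sequences
$\{x_n\}$, $\{y_n^i\}$ and $\{z_n^j\}$ of Algorithm~\ref{Algor.1} have the strong limit
$P_Fx_0$.
\end{theorem}
\begin{proof}
Their common limit $p$ lies in $F$ by Lemmas~\ref{lem.limit} and~\ref{lem.pinF}. For $u\in F$,
letting $n\to\infty$ in \eqref{eq:nested} with $v=u$ gives
$\|p-x_0\|^2+\|u-p\|^2\le\|u-x_0\|^2$. Hence $p$ is the unique point of $F$ nearest to $x_0$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{theo1}, the set $F$ is closed and convex.
\end{corollary}
\begin{proof}
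Start the algorithm at any point $x_0$ of the closed convex hull of $F$. By
Lemma~\ref{lem.defined}, $x_0\in C_n$ for all $n$. Thus $x_n=x_0$ for all $n$, and
$x_0=p\in F$.
\end{proof}

The same argument covers Hieu's second method, in which $F$ may be unbounded.

\begin{algorithm}[Hieu \cite{H2016}]\label{Algor.2}
Proceed as in Algorithm~\ref{Algor.1}, with $S_j$ in place of $S_j^n$ in Step 3 and with
$\epsilon_n=0$ in Step 5.
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4]{H2016}}]\label{theo2}
Let $f_i$ and $A_i$ be as in Theorem~\ref{theo1}, and let $S_1,\dots,S_M:C\to C$ be
$\kappa$-strictly pseudocontractive. If $F$ is nonempty, then the sequences $\{x_n\}$,
$\{y_n^i\}$ and $\{z_n^j\}$ of Algorithm~\ref{Algor.2} have the strong limit $P_Fx_0$.
\end{theorem}
\begin{proof}
In the proofs above, put $k_n=1$ and $U_n^j=\beta_nI+(1-\beta_n)S_j$, which is nonexpansive by
Lemma~\ref{lem.FPP}. The bound $\omega$ was needed only for
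$(k_n-1)\|x_n-u\|^2\le\epsilon_n$, and both sides now vanish. The left side of
\eqref{eq:orbit} becomes the constant $(1-b)\|S_jp-p\|$, so $S_jp=p$. Every other line is
unchanged.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{theo2} in \cite{H2016} treats a strict pseudocontraction as an
asymptotically strict one with $k_n=1$. This is not valid in general, and we have not used
it. Indeed, $S=-2I$ on $\mathbb R$ is $\frac13$-strictly pseudocontractive, while
\eqref{eq:strict} for $T=S^n$ with $n$ even forces $k\ge(1-\kappa)4^n$.
\end{remark}

\section{Numerical example}\label{example}
Our proof depends on the constant $c$ in \eqref{eq:key} being positive, and so on the strict
inequality $e<2\alpha$. The following example shows that the theorem itself needs this
inequality.

Take $H=C=\mathbb R$, $N=M=1$, $f_1=0$, $A_1x=x$ and $S_1x=|x|$. Then $\alpha=1$, $\kappa=0$,
$k_n=1$ and $F=\{0\}$. Run Algorithm~\ref{Algor.1} with $x_0=1$, $\alpha_n=\frac12$,
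$\beta_n=0$ and $r_n=r\in[1,2]$. We have $\bar y_n=(1-r)x_n$ and $\bar z_0=1-\frac r2$. By
induction, $x_n>0$ and $\bar z_n=\frac r2x_n$ for $n\ge1$, and
$C_{n+1}=(-\infty,\frac12(x_n+\bar z_n)]$ for $n\ge0$. Therefore
\[
x_n=\frac{4-r}{4}\Big(\frac{2+r}{4}\Big)^{n-1},\quad n\ge1.
\]
For $r<2$ the iterates tend to $0=P_Fx_0$. For $r=2=2\alpha$ they stay at $\frac12\notin F$.

\end{document}
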